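\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rank}{rank}

\title{A logarithmic time parallel algorithm for color refinement\\ on graphs of bounded clique-width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Color refinement can take linearly many rounds even on a path, and on general graphs it is P-complete. We prove that for every fixed $w$, the partitions of all its rounds can be computed on graphs of clique-width at most $w$ in time $O(\log n)$ by a CRCW PRAM with $n^{O(w)}$ processors. The graphs may be directed and vertex-colored, and no decomposition has to be supplied. The main step is to show that on one side of a cut of rank $r$, the entire run is determined by $O(r\log n)$ bits. We also determine which ways of counting neighbors admit such a speed-up. Suppose that arc weights come from a fixed finite generating set of a commutative monoid and are added in that monoid. If the monoid is cancellative, logarithmic time and polynomially many processors suffice for every fixed clique-width. Otherwise the problem is P-hard on vertex-colored directed graphs of some fixed clique-width. In particular, on such graphs of clique-width at most five, refinement by \emph{multisets} of neighboring colors is in NC, while refinement by \emph{sets} of neighboring colors is P-complete.
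\end{abstract}

\section{Introduction}

\subsection{Overview}

Color refinement repeatedly splits the color classes of a graph according to the numbers of neighbors that vertices have in each class. Its output, the coarsest equitable partition, is used in isomorphism testing, and its weighted form is used to reduce Markov chains. Sequentially it takes almost linear time \cite{BBG}. In parallel, the difficulty is that each round needs the result of the one before.

As part of their work on parallel Graph Isomorphism, Pham, Palem and Rao \cite{PPR} state that color refinement can be carried out in logarithmic time with polynomially many processors. They propose to replace it with $O(\log n)$ rounds of 2-dimensional Weisfeiler--Leman (WL) refinement. For all graphs, this statement would imply P $=$ NC, because Grohe \cite{Grohe} proved the problem P-complete. It does, however, suggest a question: \emph{on which graphs is the logarithmic bound true?} The same paper defines a refinement step through the set of neighboring colors, whereas the usual rule uses the multiset. We therefore also ask \emph{whether the answer depends on how neighbors are counted}.

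The known parallel isomorphism tests do not settle the first question. Logarithmically many rounds of WL refinement of bounded dimension identify graphs of bounded treewidth (Grohe and Verbitsky \cite{GV}) and of bounded rank-width, or equivalently bounded clique-width (Levet, Rombach and Sieger \cite{LRS}, building on Grohe and Neuen \cite{GN}). But these methods compute a finer partition than the one we want. In the disjoint union of a triangle and a 4-cycle, they separate the two components and color refinement does not.

The closest work on the partition itself concerns the set version, which on directed graphs computes bisimilarity. That problem is P-complete \cite{BGS}. It has a linear time parallel algorithm \cite{Martens}, and a linear lower bound holds for parallel algorithms that proceed by successive splitting \cite{GMV}. Ganardi, G\"oller and Lohrey \cite{GGL} studied it on restricted graphs. They showed that bisimilarity of trees is in logarithmic space, and that the related simulation preorder is P-complete on graphs of bounded pathwidth. We know of no earlier NC algorithm for color refinement on graphs of bounded clique-width.

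\subsection{Result}

We show that the logarithmic bound holds on every class of bounded clique-width. These classes include all classes of bounded treewidth, and also dense classes with no small separators \cite{CO}.

\begin{theorem}\label{thm:main}
For every fixed $w$, the partitions produced by all rounds of color refinement on an $n$-vertex graph of clique-width at most $w$ can be computed by a deterministic CRCW PRAM in time $O(\log n)$ with $n^{O(w)}$ processors. The graph may be directed and vertex-colored. The input consists only of its adjacency matrix and its colors.
\end{theorem}

For the second question, we let arcs carry weights that are added in a commutative monoid $M$, and call the resulting procedure \emph{$M$-refinement}. Recall that $M$ is \emph{cancellative} if $a+c=b+c$ implies $a=b$.

\begin{theorem}\label{thm:dichotomy}
Fix a commutative monoid $M$ and a finite generating set $W\subseteq M\setminus\{0\}$. Consider vertex-colored directed graphs with arc weights in $W$.
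\begin{enumerate}
\item If $M$ is cancellative, then for every fixed $w$, all rounds of $M$-refinement on graphs of clique-width at most $w$ can be computed in time $O(\log n)$ with polynomially many processors.
\item If $M$ is not cancellative, then for some fixed $w$ it is P-hard to decide whether $M$-refinement separates two given vertices of a graph of clique-width at most $w$. For refinement by sets, the problem is P-complete with $w=5$.
\end{enumerate}
\end{theorem}

Exact counting and counting modulo a fixed integer fall under the first case. Counting up to a fixed threshold falls under the second. In the sequential algorithm of \cite{DMSW}, lack of cancellation costs only a logarithmic factor. Here it decides whether the problem is in NC, unless P $=$ NC.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:alg} proves Theorem~\ref{thm:main} and a version for rational matrices. Section~\ref{sec:monoid} proves Theorem~\ref{thm:dichotomy}, and Section~\ref{sec:conclusion} discusses what remains open. No result of \cite{PPR} is used.

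\section{Preliminaries}\label{sec:prelim}

\subsection{Combinatorial techniques: color refinement and its weighted forms}

A graph has vertex set $V=\{1,\dots,n\}$ with $n\ge2$, a color in $\{1,\dots,n\}$ for each vertex, and an adjacency matrix $A$. Undirected graphs are those with $A$ symmetric. For $C\subseteq V$ put $A(u,C)=\sum_{x\in C}A(u,x)$. Color refinement computes the following equivalence relations. We have $u\sim_0v$ if $u$ and $v$ have the same color, and
\[
u\sim_{t+1}v\quad\Longleftrightarrow\quad u\sim_t v\ \text{ and }\ A(u,C)=A(v,C)\text{ for every class $C$ of }\sim_t .
\]
We call $(\sim_0,\dots,\sim_n)$ the \emph{history}, and write $\sim$ for $\sim_n$.

A partition is \emph{stable} if any two vertices $u,v$ in one class have the same color and satisfy $A(u,C)=A(v,C)$ for every class $C$. At most $n-1$ rounds can create a new class, so $\sim$ is stable. By induction on $t$, every stable partition refines $\sim_t$. Hence $\sim$ is the coarsest stable partition.

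All of this makes sense when the entries of $A$ lie in a commutative monoid $M$, with $0$ standing for a missing arc. This defines $M$-refinement. Ordinary color refinement has $M=(\mathbb N,+)$, and refinement by sets has $M=(\{0,1\},\vee)$. In both cases $W=\{1\}$.

\subsection{Algebraic techniques: cut-rank and clique-width}\label{sec:width}

A graph has \emph{clique-width} at most $w$ if it can be built, using labels $1,\dots,w$, by these operations:
\begin{itemize}
\item create a vertex with any label and any color;
\item take the disjoint union of two graphs;
\item change every label $i$ to $j$;
\item for $i\ne j$ and $a\in W$, set $A(u,v)=a$ for all $u$ labeled $i$ and all $v$ labeled $j$.
\end{itemize}
Labels are unrelated to colors, and the number of colors is not restricted.

For a rational matrix $A$ and $X\subseteq V$, the \emph{cut-rank} of $X$ is
\[
\rho(X)=\rank_{\mathbb Q}A[X,V\setminus X].
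\]
Splitting the rows in the first case and the columns in the second gives
\begin{equation}\label{eq:sub}
\rho(X\cup Y)\le\rho(X)+\rho(Y),\qquad \rho(X\cap Y)\le\rho(X)+\rho(Y).
\end{equation}
We say that $A$ has \emph{width} at most $r$, where $r\geq 1$, if there is a tree of maximum degree at most three with leaf set $V$, each edge of which splits $V$ into sets $Z$ and $V\setminus Z$ with $\rho(Z),\rho(V\setminus Z)\le r$. This is a rational, directed form of the rank-width of Oum and Seymour \cite{OS}.

Clique-width at most $w$ implies width at most $w$. Indeed, let $Z$ be the vertex set of a graph occurring in the construction. Later operations treat equally labeled vertices of $Z$ alike. So $A[Z,V\setminus Z]$ has at most $w$ distinct rows, and $A[V\setminus Z,Z]$ has at most $w$ distinct columns. The tree of union operations is therefore as required.

\subsection{Parallel computing and the PRAM model}\label{sec:pram}

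We use a CRCW PRAM in which processors writing to the same cell must write the same value. Constant factors may depend on $w$, $M$ and $W$, but the constant in the exponent of $n^{O(w)}$ is absolute.

With polynomially many processors, transitive closure, sorting and exact counting take time $O(\log n)$. The following tasks take constant time.
\begin{itemize}
\item Computing the AND or OR of polynomially many bits, or finding the first one among them.
\item For constant $s$ and bounded integer entries, testing whether a matrix has rank at most $s$, and expressing a vector in terms of $s$ independent vectors when this is possible. One inspects all minors of order at most $s+1$ and uses Cramer's rule. This takes $n^{O(s)}$ processors, and the coefficients have bounded numerators and denominators.
\item For fixed $\varepsilon>0$, deterministically estimating the number of ones in a bit string to within a factor $1+\varepsilon$. This is a theorem of Ajtai \cite{Ajtai}.
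\end{itemize}

\section{Parallel color refinement algorithm}\label{sec:alg}

\subsection{Identifying the bottlenecks}

The usual way to exploit a decomposition in parallel, as in tree contraction \cite{MR}, is to solve each piece under every possible boundary condition and then compose the answers. Three things stand in the way here.

First, the boundary condition appears to be large. A piece can receive new information in each of linearly many rounds, through quadratically many arcs. Subsection~\ref{sec:keys} compresses this information into a short \emph{key}.

Second, we need a decomposition of logarithmic depth, and we have only logarithmic time to find it. This is done in Subsection~\ref{sec:decomp}.

Third, color classes do not respect the decomposition, since vertices of unrelated pieces may be equivalent. Subsection~\ref{sec:combined} therefore works with all pairs of pieces. It assembles possible histories from smaller ones and checks all their rounds simultaneously.

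\subsection{Keys for a cut of small rank}\label{sec:keys}

Let $A$ be any rational matrix and fix a nonempty set $Y\subseteq V$. For $u,v\in Y$ let
\[
\Delta(u,v)=A(u,\cdot)-A(v,\cdot)\in\mathbb Q^V,
\]
and let $\omega(u,v)$ be the restriction of $\Delta(u,v)$ to $V\setminus Y$.

A pair of equivalent vertices survives the next round exactly when its vector $\Delta$ sums to zero on every class. This test is unaffected if we subtract the vectors of other pairs that survive the round. We will use a few long-lived pairs to cancel everything outside $Y$.

A \emph{key} for $Y$ is a possibly empty sequence of triples $(u_i,v_i,t_i)\in Y\times Y\times\{0,\dots,n\}$ such that the vectors $\omega(u_i,v_i)$ are linearly independent. A key has at most $\rho(Y)$ triples, so there are at most $(n+1)^{3\rho(Y)}$ keys.

Each key \emph{generates} binary relations $E_0,\dots,E_n$ on $Y$. The relation $E_0$ is equality of colors. A pair $(u,v)$ belongs to $E_{t+1}$ if and only if all of the following hold.
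\begin{description}
\item[(K1)] $(u,v)\in E_t$.
\item[(K2)] $\omega(u,v)=\sum_{i:\,t_i>t}\lambda_i\,\omega(u_i,v_i)$ for some rationals $\lambda_i$. By independence, these are unique.
\item[(K3)] The vector $z=\Delta(u,v)-\sum_{i:\,t_i>t}\lambda_i\,\Delta(u_i,v_i)$ satisfies
\[
\sum_{y:\,(x,y)\in E_t}z(y)=0\qquad\text{for every }x\in Y.
\]
\end{description}
An arbitrary key need not generate equivalence relations, but it always generates exactly one sequence.

\begin{lemma}\label{lem:key}
Some key for $Y$ generates the restriction of the history to $Y$.
\end{lemma}

\begin{proof}
For $u,v\in Y$ of the same color, let $\tau(u,v)$ be the largest $t\le n$ with $u\sim_tv$. Scan these pairs in nonincreasing order of $\tau$. Keep a pair if its vector $\omega$ is outside the span of the vectors kept so far. The kept pairs $(u_i,v_i)$, with $t_i=\tau(u_i,v_i)$, form a key. The pairs with $\tau>t$ are an initial segment of the scan. Hence, for $t<n$ and $u,v\in Y$,
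\begin{equation}\label{eq:span}
u\sim_{t+1}v\quad\Longrightarrow\quad \omega(u,v)\in\operatorname{span}\{\omega(u_i,v_i):t_i>t\}.
\end{equation}

We show by induction that $E_t$ is the restriction of $\sim_t$ to $Y$. This is clear for $t=0$. Assume it for $t$, and let $u,v\in Y$. If (K1) fails, then $u\not\sim_{t+1}v$ by the induction hypothesis. If (K2) fails, then $u\not\sim_{t+1}v$ by \eqref{eq:span}.

Suppose that both hold. By (K2), the vector $z$ vanishes outside $Y$. Let $C$ be a class of $\sim_t$ in the whole graph. Whenever $t_i>t$ we have $u_i\sim_{t+1}v_i$, so $\Delta(u_i,v_i)$ sums to zero over $C$. Therefore
\[
A(u,C)-A(v,C)=\sum_{y\in C}z(y)=\sum_{y\in C\cap Y}z(y).
\]
The nonempty sets $C\cap Y$ are exactly the classes of $E_t$. Thus (K3) holds if and only if $u\sim_{t+1}v$.
\end{proof}

\subsection{Parallel construction of a balanced decomposition}\label{sec:decomp}

Balanced rank decompositions exist by work of Courcelle and Kant\'e \cite{CK}, and Das et al.\ \cite{Das} approximate bounded rank-width in NC. We give a direct construction to obtain the time and processor bounds we need. Lemma~\ref{lem:family} is a linear-algebraic form of the split pairs and flips of Grohe and Neuen \cite{GN}. Lemma~\ref{lem:split} adapts the basis-splitting argument of Oum and Seymour \cite{OS}.

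Throughout this subsection, $A$ is a rational matrix of width at most $r$, and $q=2r$. Time bounds refer to fixed $r$ and bounded integer entries. A set $Y$ \emph{balances} a set $B$ if $B\cap Y$ and $B\setminus Y$ both have at most $2|B|/3$ elements.

\begin{lemma}\label{lem:family}
There is a family $\mathcal F$ of $n^{O(r)}$ subsets of $V$, containing $V$, such that
\begin{enumerate}
\item $\rho(Y),\rho(V\setminus Y)\le q$ for every $Y\in\mathcal F$, and
\item every $B\subseteq V$ with $|B|\ge2$ is balanced by a member of $\mathcal F$.
\end{enumerate}
It can be computed in time $O(\log n)$ with $n^{O(r)}$ processors.
\end{lemma}

\begin{proof}
For every nonsingular submatrix $A[I,J]$ of order at most $r$, form the matrix
\[
A[V,J]\,A[I,J]^{-1}A[I,V],
\]
which has rank at most $r$. For order zero, take the zero matrix. For every ordered pair $L,L'$ of these matrices, let $D$ be the directed graph on $V$ with an arc $(u,v)$ whenever $A(u,v)\ne L(u,v)$ or $A(v,u)\ne L'(v,u)$. If no arc of $D$ leaves a set $Y$, then
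\[
A[Y,V\setminus Y]=L[Y,V\setminus Y]\quad\text{and}\quad A[V\setminus Y,Y]=L'[V\setminus Y,Y],
\]
so $\rho(Y),\rho(V\setminus Y)\le r$.

Sort the strong components of $D$ by increasing number of reachable vertices, breaking ties by least vertex. Call the union of an initial segment a \emph{prefix}. No arc leaves a prefix. Put all prefixes and all strong components of all the graphs $D$ into $\mathcal F$. Each component is a difference of two prefixes, so \eqref{eq:sub} gives the first property. Transitive closure, counting and sorting give the time bound.

Now let $|B|\ge2$. The tree witnessing the width has an edge with a side $Z$ that balances $B$. Otherwise, orient each edge towards the side containing more than $2|B|/3$ elements of $B$, and take a sink. It cannot be a leaf, since $|B|\ge2$. It cannot be an inner node, since each of its at most three branches would contain fewer than $|B|/3$ elements of $B$.

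Choose $L$ from a largest nonsingular submatrix of $A[Z,V\setminus Z]$, and $L'$ from a largest nonsingular submatrix of $A[V\setminus Z,Z]$. Then $L$ and $L'$ agree with $A$ on these respective blocks. So no arc of the corresponding $D$ leaves $Z$, and each strong component lies in $Z$ or in its complement. In particular, each component contains at most $2|B|/3$ elements of $B$. If one contains at least $|B|/3$, it balances $B$. If none does, the first prefix containing at least $|B|/3$ elements of $B$ balances $B$.
\end{proof}

\begin{lemma}\label{lem:split}
Let $|X|\ge2$ and $\rho(X)\le14q$. There are $Y,Y_1,Y_2\in\mathcal F$ such that each of the four sets
\[
(X\cap Y)\cap Y_1,\quad (X\cap Y)\setminus Y_1,\quad (X\setminus Y)\cap Y_2,\quad (X\setminus Y)\setminus Y_2
\]
has size at most $2|X|/3$ and cut-rank at most $14q$.
\end{lemma}

\begin{proof}
Choose $Y$ to balance $X$, which gives the size bound. Let $U$ be either $X\cap Y$ or $X\setminus Y$, and put $R=\rho(U)$. By \eqref{eq:sub}, $R\le15q$. We must find $Y'\in\mathcal F$ such that $U_1=U\cap Y'$ and $U_2=U\setminus Y'$ have cut-rank at most $14q$. If $R\le14q$, take $Y'=V$.

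Otherwise let $B\subseteq U$ index a row basis of $A[U,V\setminus U]$, and choose $Y'$ to balance $B$. Splitting the rows and the columns according to membership in $Y'$ gives
\[
A[U,V\setminus U]=\begin{pmatrix}N_{11}&N_{12}\\N_{21}&N_{22}\end{pmatrix},
\qquad \rank N_{12},\ \rank N_{21}\le q.
\]
Consequently $\rank N_{11}+\rank N_{22}\le R+2q$. Each block row contains at least $R/3$ independent rows, so each diagonal block has rank at least $R/3-q$. Each diagonal block therefore has rank at most $2R/3+3q\le13q$.

Finally, $A[U_1,V\setminus U_1]$ consists of $N_{11}$ and $A[U_1,V\setminus Y']$, and the latter has rank at most $q$. Likewise $A[U_2,V\setminus U_2]$ consists of $N_{22}$ and $A[U_2,Y']$. Both cut-ranks are at most $14q$.
\end{proof}

\begin{corollary}\label{cor:decomp}
In time $O(\log n)$ with $n^{O(r)}$ processors, one can compute partitions $\Pi_0,\dots,\Pi_d$ of $V$, with $d=O(\log n)$, such that $\Pi_0=\{V\}$, the parts of $\Pi_d$ are singletons, every part of $\Pi_j$ for $j<d$ is a union of at most four parts of $\Pi_{j+1}$, and every part has cut-rank at most $28r$.
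\end{corollary}

\begin{proof}
Compute $\mathcal F$ once, and note that $\rho(V)=0$. To obtain $\Pi_{j+1}$, keep the singletons of $\Pi_j$. For every other part $X$, try all triples from $\mathcal F$ in parallel. Test the four cut-ranks exactly. Test the four sizes by approximate counting, accepting every size at most $2|X|/3$ and rejecting every size above $3|X|/4$. By Lemma~\ref{lem:split}, some triple passes. Use the first one and discard empty sets. Each level takes constant time, and after $\lceil\log_{4/3}n\rceil$ levels only singletons remain.
\end{proof}

\subsection{The combined algorithm}\label{sec:combined}

A \emph{candidate} on $Y\subseteq V$ is a sequence $(E_0,\dots,E_n)$ of equivalence relations on $Y$. We store it together with its \emph{degree table}
\[
\delta_t(u,x)=A(u,[x]_t)\qquad(0\le t\le n,\ u\in V,\ x\in Y),
\]
where $[x]_t\subseteq Y$ is the $E_t$-class of $x$. These tables let us avoid long sums. The \emph{true candidate} on $Y$ is the restriction of the history.

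For each level $j$ and each set $Y=X\cup X'$ with $X,X'\in\Pi_j$, where $X=X'$ is allowed, we compute a list $\mathcal L_j(Y)$ of candidates. At level $d$ we have $|Y|\le2$, and we list all nonincreasing sequences of equivalence relations on $Y$. There are at most $n+2$ of them. The other lists have one slot for each key and are filled by the procedure Merge.

\begin{algorithm}[H]
\caption{Merge}
\textbf{Input}: $Y=X\cup X'$ with $X,X'\in\Pi_j$, and the lists of level $j+1$\\
\textbf{Output}: the list $\mathcal L_j(Y)$

\smallskip
Write $Y$ as a disjoint union of parts $Z_1,\dots,Z_c$ of $\Pi_{j+1}$, where $c\le8$. Do the following in parallel for every key $\kappa$ for $Y$ and every choice of candidates $H_{ab}\in\mathcal L_{j+1}(Z_a\cup Z_b)$, $1\le a\le b\le c$.
\begin{enumerate}
\item Check that each $H_{ab}$ restricts to $H_{aa}$ and $H_{bb}$. Let $E_t$ be the union of their $t$-th relations. Check that every $E_t$ is an equivalence relation on $Y$.
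\item Compute the degree table of $(E_0,\dots,E_n)$.
\item Check that $E_0$ is equality of colors. For all $t<n$ and $u,v\in Y$, check that $(u,v)\in E_{t+1}$ if and only if (K1)--(K3) hold for $\kappa$.
\item If every check succeeds, write the candidate into slot $\kappa$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Corollary~\ref{cor:decomp} with $r=w$. Then run Merge for $j=d-1,\dots,0$, treating all sets $Y$ of a level in parallel.

\emph{Correctness.} By induction on $t$, a sequence passes Step~3 exactly when it is the sequence generated by $\kappa$. Thus all processors writing to one slot write the same candidate.

We claim that every list contains the true candidate. This holds at level $d$. If it holds at level $j+1$, then one of the choices made by Merge consists entirely of true candidates. Every two vertices of $Y$ lie in some $Z_a\cup Z_b$, so this choice assembles the true candidate on $Y$. It passes Step~3 with the key from Lemma~\ref{lem:key}, which proves the claim.

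Since $\rho(V)=0$, the only key for $V$ is the empty one. Hence $\mathcal L_0(V)$ has a single slot, and that slot holds the history.

\emph{Number of processors.} By \eqref{eq:sub}, every set $Y$ considered has $\rho(Y)\le56w$. So there are $n^{O(w)}$ keys for $Y$, and every list has $n^{O(w)}$ entries. A level has at most $n^2$ sets $Y$. Each trial chooses one key and at most $36$ list entries, giving $n^{O(w)}$ trials in total. Each trial uses $n^{O(w)}$ processors.

\emph{Time.} It suffices to show that Merge takes constant time. Step~1 is a conjunction of conditions on at most three vertices each.

For Step~2, the class $[x]_t$ is the disjoint union of the sets $[x]_t\cap Z_a$. Each of these is empty or is a class of the $t$-th relation of $H_{aa}$. After finding the first vertex of each nonempty one, we obtain $\delta_t(u,x)$ by adding at most eight stored numbers.

Recognizing keys, testing (K2) and finding the $\lambda_i$ take constant time by Subsection~\ref{sec:pram}. The sum in (K3) equals
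\[
\delta_t(u,x)-\delta_t(v,x)-\sum_{i:\,t_i>t}\lambda_i\bigl(\delta_t(u_i,x)-\delta_t(v_i,x)\bigr),
\]
which has a bounded number of terms. The whole sequence $E_0,\dots,E_n$ is available before Step~3 starts, so all values of $t$ are checked at once.
\end{proof}

Two undirected graphs are fractionally isomorphic exactly when every class of $\sim$ in their disjoint union has equally many vertices from each graph \cite{RSU}. Disjoint union preserves a bound on clique-width, so one final counting step gives the following.

\begin{corollary}
For fixed $w$, fractional isomorphism of two undirected graphs, both of clique-width at most $w$, can be decided in time $O(\log n)$ with $n^{O(w)}$ processors.
\end{corollary}

The algorithm also handles arbitrary rational weights and growing width. When $A$ is the transition matrix of a Markov chain, $\sim$ is its coarsest lumping that respects the colors.

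\begin{corollary}\label{cor:rational}
Given $r$, a vertex coloring, and a rational $n\times n$ matrix of width at most $r$ with $b$-bit entries, the history can be computed in time $(r+\log(nb))^{O(1)}$ with $n^{O(r)}b^{O(1)}$ processors.
\end{corollary}

\begin{proof}
Apart from the time bounds, Lemmas~\ref{lem:key}--\ref{lem:split} and the analysis of Merge hold for all rational matrices and all $r$. There are $O(\log n)$ levels with $n^{O(r)}$ independent trials each. The computation of $\mathcal F$ and the trials use transitive closure, sorting, sums, ranks and linear systems over $\mathbb Q$, on inputs of size $(nb)^{O(1)}$. All these operations are in NC; see \cite{BGH} for the linear algebra.
\end{proof}

\section{Other ways of counting neighbors}\label{sec:monoid}

The proof of Lemma~\ref{lem:key} subtracts one equality from another. We now show that the ability to do so is exactly what a fast algorithm requires, assuming P $\ne$ NC.

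\subsection{Cancellative monoids}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}, part 1]
A cancellative commutative monoid embeds in its group of differences $\Gamma$. Here $\Gamma$ is finitely generated, so it is a product of finitely many cyclic groups. A signed sum of polynomially many weights therefore fits in a bounded number of machine words, and two such sums can be added or compared in constant time. Since $\Gamma$ may have torsion, we must arrange for the coefficients $\lambda_i$ to be integers.

Replace the elements of $W$ by the distinct integers $1,\dots,|W|$ to obtain a matrix $\hat A$. By the argument of Subsection~\ref{sec:width}, it has width at most $w$. Apply Corollary~\ref{cor:decomp} to $\hat A$.

Let $Y$ be a union of two parts. Call the row of $\hat A[Y,V\setminus Y]$ indexed by $u$ the \emph{type} of $u$. This matrix has rank at most $56w$, and a row is determined by its entries in a column basis. So there are at most $m=(|W|+1)^{56w}$ types. Take one unit vector $\mathbf e_\theta$ for each type $\theta$, and redefine
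\[
\omega(u,v)=\mathbf e_{\mathrm{type}(u)}-\mathbf e_{\mathrm{type}(v)} .
\]
Define keys and (K2) using this $\omega$. The independent vectors of a key are the edges of a forest on the types, so a key has fewer than $m$ triples. Condition (K2) says that the edges with $t_i>t$ contain a path between the types of $u$ and $v$. The coefficients are read off this path and lie in $\{-1,0,1\}$.

It follows that the vector $z$ in (K3) is a well-defined element of $\Gamma^V$. It vanishes outside $Y$, because the restriction of $A(u,\cdot)$ to $V\setminus Y$ depends only on the type of $u$. The proof of Lemma~\ref{lem:key} used only this fact, the greedy choice leading to \eqref{eq:span}, and the equivalence of $A(u,C)=A(v,C)$ with $A(u,C)-A(v,C)=0$. The last of these holds because $M$ embeds in $\Gamma$. Hence the lemma remains valid.

Types are found in constant time by comparing rows. Now run Merge with degree tables in $\Gamma$. Each level takes constant time and $n^{O(m)}$ processors.
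\end{proof}

\subsection{Monoids without cancellation}

If $a\ne b$ and $a+c=b+c$, an arc of weight $c$ into a class hides the difference between $a$ and $b$. A single complete bipartite graph of such arcs can then act as a shared memory: a vertex can test whether any vertex on the other side belongs to a given class.

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}, part 2]
Fix $a,b,c\in M$ with $a\ne b$ and $a+c=b+c$, and fix $e\in W$. For every integer $k\ge0$,
\begin{equation}\label{eq:mask}
a+kc=b+kc\quad\Longleftrightarrow\quad k\ge1 .
\end{equation}
We first allow the weights $a,b,c,e$, and pass to weights in $W$ at the end.

We reduce from the monotone circuit value problem, which is P-complete under logarithmic space reductions \cite{Gold}. Describe the circuit by \emph{rules}. Each rule has a gate as its \emph{head} and a set of topologically earlier gates as its \emph{body}. A true input has one rule with empty body, and a false input has none. An AND gate has one rule whose body is its set of inputs. An OR gate has one rule for each input, with that input as its body. Call a rule \emph{satisfied} if all gates in its body are true. A gate is then true exactly when it is the head of a satisfied rule. We may assume that the output is an AND gate, with rule $R^*$.

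\emph{Construction.} Add a dummy rule $\circ$ with empty body and no head; it is satisfied. Below, $R$ ranges over the original rules, and $S$ ranges over these and $\circ$. Create the following vertices:
\begin{itemize}
\item $x_R$, colored by the head of $R$;
\item $y_{S,g}$ for every gate $g$, colored by $g$;
\item $z_S$, all of one further color.
\end{itemize}
For all $R$, $S$ and $g$, put
\[
A(x_R,z_R)=e,\qquad A(y_{S,g},z_\circ)=e,\qquad A(z_S,x_R)=c,
\]
\[
A(z_S,y_{S,g})=\begin{cases}a&\text{if $g$ is in the body of $S$,}\\ b&\text{otherwise.}\end{cases}
\]
All other entries are zero.

This graph has clique-width at most five. For each $S$, separately build the vertices with subscript $S$. Use label~1 for $x_S$, if it exists, and label~2 for $z_S$, except that $z_\circ$ gets label~5. Give $y_{S,g}$ label~3 if $g$ is in the body of $S$, and label~4 otherwise. Add the arcs from $x_S$ to $z_S$ and from $z_S$ to the $y_{S,g}$. Now take the disjoint union of these graphs. Join labels 2 and 5 to label~1 with weight $c$, and labels 3 and 4 to label~5 with weight $e$.

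We claim that for every rule $R$ with head $g$,
\begin{equation}\label{eq:claim}
x_R\sim y_{\circ,g}\quad\Longleftrightarrow\quad R\text{ is satisfied}.
\end{equation}

\emph{Satisfied rules give equivalent vertices.} For each gate $g$, let $C_g$ consist of all the $y_{S,g}$ and of the $x_R$ for satisfied rules $R$ with head $g$. Let $D$ consist of the $z_S$ for satisfied $S$. Make all remaining vertices singletons. It suffices to show that this partition is stable.

Every vertex of $C_g$ has exactly one outgoing arc, which has weight $e$ and ends in $D$. For $z_S\in D$, the weights from $z_S$ and from $z_\circ$ into a class can differ only if that class is $C_h$ for some $h$ in the body of $S$. These two weights are $a+kc$ and $b+kc$, where $k$ is the number of vertices $x_R$ in $C_h$. Since $h$ is true, $k\ge1$, and the weights are equal by \eqref{eq:mask}.

\emph{Equivalent vertices give satisfied rules.} We use induction on the head $g$ in topological order. Suppose $x_R\sim y_{\circ,g}$. Since $\sim$ is stable and $e\ne0$, we get $z_R\sim z_\circ$. Let $h$ be in the body of $R$, and let $C$ be the $\sim$-class of $y_{\circ,h}$. All the vertices $y_{S,h}$ have the same color and the same row of $A$, so they all lie in $C$. No vertex $y_{S,h'}$ with $h'\neq h$ lies in $C$. Thus
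\[
a+kc=A(z_R,C)=A(z_\circ,C)=b+kc,
\]
where $k$ is the number of vertices $x_{R'}$ in $C$. By \eqref{eq:mask}, there is at least one such vertex. Its color shows that $R'$ has head $h$. By induction $R'$ is satisfied, so $h$ is true. This proves \eqref{eq:claim}, and applying it to $R^*$ gives the reduction.

\emph{Weights in $W$.} Write each of $a,b,c,e$ as a sum of at most $K$ elements of $W$, for a constant $K\geq1$. Replace every vertex by $K$ copies of the same color. Replace an arc $(u,v)$ of weight $w_1+\dots+w_\ell$ by arcs of weight $w_j$ from every copy of $u$ to the $j$-th copy of $v$, for $j\le\ell$.

The total weight from any copy of $u$ to the copies of a set $C$ is $A(u,C)$. By induction on $t$, copies of $u$ and $v$ are therefore equivalent in round $t$ exactly when $u\sim_tv$. Replacing each label by $K$ labels shows that the new graph has clique-width at most $5K$. The whole construction takes logarithmic space.

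For refinement by sets, take $a=c=e=1$, $b=0$ and $K=1$. That problem is clearly in P, so it is P-complete at clique-width five.
\end{proof}

\section{Conclusion and remarks}\label{sec:conclusion}

The logarithmic time bound stated for color refinement in \cite{PPR} holds on every class of bounded clique-width. By Corollary~\ref{cor:rational}, polylogarithmic clique-width still allows polylogarithmic time with quasipolynomially many processors. On vertex-colored directed graphs, the rule that counts neighbors makes more distinctions than the rule that only records which colors occur. Yet at bounded clique-width it is the easier of the two to parallelize, unless P $=$ NC.

The time in Theorem~\ref{thm:main} is optimal up to a factor $O(\log\log n)$. Comparing the centers of two stars tests whether a bit string has a prescribed number of ones. Running these tests in parallel computes parity, which requires time $\Omega(\log n/\log\log n)$ with polynomially many processors \cite{BH}. The exponent in our processor bound is large, and the algorithm is not practical as it stands.

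Three questions are left open. Can polylogarithmic time be achieved with $f(w)\,n^{O(1)}$ processors? Does the hardness in Theorem~\ref{thm:dichotomy}, whose proof uses directed arcs, persist for undirected graphs? Finally, is color refinement in NC on planar graphs, whose clique-width is unbounded?

\end{document}
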